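# A Spectral Localization Approach to Arbitrary Estimators under User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal private estimators are usually designed one problem at a time. General conversions exist, but their cost grows polynomially with the dimension of the parameter or with the non-private sample size. We show that neither dependence is needed. Consider any estimator that uses $k$ samples from a finite domain $\mathcal X$. We convert it into an $(\epsilon,\delta)$-differentially private estimator that uses

$$O\!\left(\frac{k}{\epsilon}\sqrt{\ln\frac{k|\mathcal X|}{\delta}\,\ln\frac1\delta}\right)$$

samples. On every distribution simultaneously, the error grows by a constant factor in a Hilbert space of any dimension, and by $O(\ln d)$ in any $d$-dimensional norm. The estimator need not be linear, robust or of low sensitivity. The sample bound is optimal up to a constant in the worst case, so the fingerprinting lower bound for mean estimation gives the largest possible price of privacy. At user level, a user with $m_i\le k$ samples counts as $\sqrt{m_i}$ samples in this bound, even if the sizes $m_i$ are imbalanced and private. This is optimal up to a factor $\sqrt{\ln(1/\delta)}$. Our results concern sample complexity, and the mechanism is not computationally efficient.

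## 1 Introduction

Differential privacy (DP) [1] limits what a statistical analysis reveals about any participant. Its basic statistical question is how much extra data this protection costs. When a participant contributes many samples, all of them have to be protected together, which is called user-level DP [2].

Most known answers concern particular problems. For mean estimation, Zhao et al. [3] used Huber loss minimization to handle heavy tails and imbalanced users. They suggested extending their approach to other learning problems, and left open the case of private local sample sizes. Sharp rates have also been obtained for means, convex optimization and discrete distributions [4, 5, 6]. Each of these analyses uses the form of its estimand.

Much less is known for an arbitrary estimator that maps $k$ samples to $\mathbb R^d$. Sample-and-aggregate [7] runs it on disjoint blocks and combines the results, which takes about $\sqrt d$ blocks in Euclidean norm [8]. Treating each block as one record and applying private multiplicative weights takes about $\sqrt{k\ln|\mathcal X|}$ blocks [9]. Ignoring logarithms and privacy parameters, the total is

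$$k\cdot\min\left\{\sqrt d,\ \sqrt{k\ln|\mathcal X|}\right\}.$$

For a high-dimensional parameter this is $k^{3/2}$ or more, even if each sample is only a few bits long. The loss occurs because a change in one sample is charged as a change in a whole block.

We reduce the total to $k\sqrt{\ln|\mathcal X|}$. Our method keeps a posterior distribution over datasets and repeatedly releases a noisy measurement of a leading eigenfunction of an associated operator. We call this *spectral localization*. The number of measurements can be enormous, so composition theorems do not give a useful bound. The eigenvalue equation provides a substitute: the influence of a record on a measurement is proportional to the influence of that measurement on the predicted probability of the record. The logarithm of this probability stays in an interval of length about $\ln|\mathcal X|$, which bounds the total squared influence.

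Our contributions are the following.

- We convert any estimator with values in a normed space into a private one. The sample overhead is essentially the square root of the bit length of one sample. The conversion needs neither a model class nor a target accuracy (Theorems 1 and 2).
- We show that this overhead is optimal up to a constant factor, jointly in $k$, $|\mathcal X|$, $\epsilon$ and $\delta$ (Theorem 3).
- For imbalanced users with private sample sizes, we show that $\sum_i\sqrt{m_i\wedge k}$ plays the role of the number of samples (Theorem 4). We give a nearly matching lower bound for every size profile with $m_i\le k$ (Theorem 5).

## 2 Related Work

**User-level DP.** Besides the problem-specific results [2–6], there are general reductions from item-level DP to user-level DP [12, 13]. In particular, Ghazi et al. [13] save a factor of about $\sqrt m$ with $m$ samples per user. These reductions start from an algorithm that is already private, whereas we start from a non-private estimator.

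**From non-private estimators to DP.** Robust estimators can be made private by the inverse sensitivity mechanism [10, 11]. In $\mathbb R^d$, the general guarantee requires robustness to about $d/\epsilon$ corrupted samples. Recent black-box methods avoid assumptions on the estimator, but address real-valued statistics [14, 15].

**Linear statistics.** For averages, the factor $\sqrt{\ln|\mathcal X|}$ is achieved by private multiplicative weights [16] and the projection mechanism [17]. Fingerprinting shows that it is necessary [18, 19]. The corresponding pure DP rate for query release was obtained recently [20]. Our result shows that the square-root law does not depend on linearity.

**Techniques.** Our posterior update is a linear-tilt localization in the sense of Chen and Eldan [21]. The predictive distribution follows a multiplicative weights rule, as in [16]. The stopping criterion is the maximal correlation [22]. Accounting for privacy separately for each record follows the idea of [23]. The factor $\ln d$ comes from a nonlinear spectral gap inequality of the kind proved by Naor [24], and we prove the version that we need. Our lower bounds adapt known arguments from [18, 19, 25, 26]. The main new step is Lemma 2.

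## 3 Preliminaries

A dataset is $\mathcal D=(D_1,\ldots,D_n)$, where $D_i$ is a sequence of $m_i$ samples from a finite set $\mathcal X$. Continuous data are treated in Section 7.

**Definition 1** (User-level DP [1, 2]). Two datasets are adjacent if they differ in at most one $D_i$. A mechanism $\mathcal A$ is user-level $(\epsilon,\delta)$-DP if, for all adjacent $\mathcal D,\mathcal D'$ and all events $O$,

$$\mathrm P(\mathcal A(\mathcal D)\in O)\le e^\epsilon\,\mathrm P(\mathcal A(\mathcal D')\in O)+\delta. \tag{1}$$

With *public sizes*, adjacent datasets must have the same $m_i$. With *private sizes*, the replaced user may also change its size. Item-level DP is the case $m_i=1$.

**Definition 2** (Distortion). A real normed space $(E,\|\cdot\|)$ has distortion at most $\Delta$ if there is an inner product norm $|\cdot|$ with $|v|\le\|v\|\le\Delta|v|$ for all $v\in E$.

Hilbert spaces have $\Delta=1$. By John's theorem, every $d$-dimensional normed space has distortion at most $\sqrt d$. We fix a space $E$ with distortion at most $\Delta$, and an arbitrary function $f:\mathcal X^k\to E$.

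**Assumption 1.** The samples are i.i.d. from a distribution $P$. The vector $\theta\in E$ and the number $\alpha\ge0$ satisfy

$$\mathrm P\big(\|f(X_1,\ldots,X_k)-\theta\|\le\alpha\big)\ge 2/3 .$$

Our mechanisms are given $f$, but not $P$, $\theta$ or $\alpha$. Their privacy does not rely on Assumption 1.

**Notations.** Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$. We write $a\wedge b=\min(a,b)$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $C,C_0$ are sufficiently large absolute constants. We fix $\lambda_0=2^{-14}$.

## 4 The Proposed Method

**Tables.** We arrange the data in $K$ columns. Column $j$ has $L_j$ entries from a finite alphabet $\mathcal X_j$, and each entry belongs to a different user. Let $\Omega$ be the finite set of all such tables. Two tables are adjacent if they differ in at most one entry.

A *transversal* consists of one entry from each column. It is an element of $\mathcal U=\prod_j\mathcal X_j$, and the non-private estimator will be a function $F:\mathcal U\to E$. For $\omega\in\Omega$, let $\hat P_{\omega,j}$ be the empirical distribution of column $j$. Define

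$$Q_\omega=\bigotimes_{j=1}^K\Big((1-\eta)\hat P_{\omega,j}+\eta\,\mathrm{Unif}(\mathcal X_j)\Big),\qquad \eta=\frac{\lambda_0}{2K}. \tag{2}$$

This distribution is within total variation distance $\lambda_0/2$ of the law of a uniformly random transversal.

**Definition 3** (Valid answer). A point $z\in E$ is valid for $\omega$ if

$$\|z-\theta\|\le33(1+\ln\Delta)\,\alpha$$

for all $\theta\in E$ and $\alpha\ge0$ such that $Q_\omega(\|F-\theta\|>\alpha)\le\lambda_0$.

**The operator.** Let $\pi$ be a distribution on $\Omega$, and let $p=\sum_\omega\pi(\omega)Q_\omega$ be its predictive distribution. Define

$$(\mathsf K_\pi\phi)(u)=\frac1{p(u)}\sum_\omega\pi(\omega)Q_\omega(u)\,\mathbb E_{Q_\omega}[\phi].$$

This operator is self-adjoint and positive semidefinite on $L^2(p)$, and it fixes constants. Let $\lambda(\pi)\in[0,1]$ be its largest eigenvalue on mean-zero functions, with $\lambda(\pi)=0$ if $|\mathcal U|=1$. Since $\langle\phi,\mathsf K_\pi\phi\rangle_p=\mathbb E_\pi[(\mathbb E_{Q_\omega}\phi)^2]$, every real function $h$ satisfies

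$$\operatorname{Var}_{\omega\sim\pi}\big(\mathbb E_{Q_\omega}[h]\big)\le\lambda(\pi)\operatorname{Var}_p(h). \tag{3}$$

**Spectral localization.** The procedure has a public prior $\pi_0$ and a horizon $T$. On input $\omega$, it performs the following steps for $t=0,\ldots,T-1$. We write $p_t$ for the predictive distribution of $\pi_t$, and $\lambda_t^*=\lambda(\pi_t)$.

1. If $\lambda_t^*>\lambda_0$, choose by a fixed rule a mean-zero eigenfunction $\phi_t$ of $\mathsf K_{\pi_t}$ with eigenvalue $\lambda_t^*$ and $\max_u|\phi_t(u)|=1/2$. Otherwise set $\phi_t=0$.
2. For every table $\omega'$, define $g_t(\omega')=\mathbb E_{Q_{\omega'}}[\phi_t]$. Release a random sign $Y_{t+1}$ with mean $g_t(\omega)$.
3. Set $\pi_{t+1}(\omega')=\pi_t(\omega')\big(1+Y_{t+1}g_t(\omega')\big)$.

Finally, output a point of $F(\mathcal U)$ that maximizes the $\pi_T$-probability of being valid. Each $\pi_t$ is a probability distribution, because $|g_t|\le1/2$ and $\mathbb E_{\pi_t}[g_t]=0$. The input enters only through the released signs.

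We will show that this procedure is private and accurate on average over its prior. The minimax theorem then gives a single mechanism with both guarantees on every table.

## 5 Analysis: Balanced Users

We first analyze general tables, and then fill them with random samples. In Lemmas 1–3, the input $\omega$ is drawn from $\pi_0$.

*1) Convergence.*

**Lemma 1.** The signs $Y_1,\ldots,Y_T$ are independent and uniform, and $\pi_t$ is the posterior of $\omega$ given the first $t$ signs. Moreover,

$$p_{t+1}(u)=p_t(u)\big(1+Y_{t+1}\lambda_t^*\phi_t(u)\big). \tag{4}$$

For sufficiently large $T$, we have $\mathrm P(\lambda(\pi_T)>\lambda_0)\le1/200$.

The proof is in Appendix A. We fix such a $T$. None of our bounds depends on its value.

*2) Cumulative sensitivity.* Fix a column $j$. Write $u=(x,v)$, where $x$ is coordinate $j$ and $v$ consists of the other coordinates. Let $Q_{\omega,-j}$ be the marginal law of $v$ under $Q_\omega$. Define

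$$\bar\phi_t(v)=\sum_xp_t(x\mid v)\phi_t(x,v),\qquad d_t(\omega,j,x)=\mathbb E_{V\sim Q_{\omega,-j}}\big[\phi_t(x,V)-\bar\phi_t(V)\big].$$

If $\omega'$ is obtained from $\omega$ by changing an entry of column $j$ from $x$ to $x'$, then (2) gives

$$g_t(\omega)-g_t(\omega')=\frac{1-\eta}{L_j}\big(d_t(\omega,j,x)-d_t(\omega,j,x')\big). \tag{5}$$

**Lemma 2.** For every $j$ and every $x\in\mathcal X_j$,

$$\mathbb E\exp\left(\frac{\lambda_0^2}{8}\sum_{t<T}d_t(\omega,j,x)^2\right)\le\sqrt{\frac{|\mathcal X_j|}{\eta}} .$$

The proof is in Appendix B. The idea is that, by (4), a round in which $x$ is influential changes $p_t(x\mid V)$ by a noticeable factor. This conditional probability is a martingale, so repeated multiplicative fluctuations push it toward zero. But the smoothing in (2) keeps it above $\eta/|\mathcal X_j|$. Thus a record is charged for the size of its own alphabet, and only logarithmically for the number of columns.

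For a mechanism $\mathcal M$ on tables, define

$$\delta_\omega(\mathcal M)=\max_{\omega'\text{ adjacent to }\omega}\ \max_O\Big[\mathrm P(\mathcal M(\omega)\in O)-e^\epsilon\mathrm P(\mathcal M(\omega')\in O)\Big]\ge0 .$$

**Lemma 3.** Suppose that

$$L_j\ge\frac{C_0}{\epsilon}\sqrt{\ln\frac{K|\mathcal X_j|}{\delta}\,\ln\frac1\delta}\qquad\text{for all }j. \tag{6}$$

Then spectral localization satisfies $\mathbb E_{\omega\sim\pi_0}[\delta_\omega]\le\delta/2$.

The proof is in Appendix C.

*3) Accuracy.*

**Lemma 4.** If $\lambda(\pi)\le\lambda_0$, then some $z\in F(\mathcal U)$ is valid for a set of tables of $\pi$-probability at least $49/50$.

The proof is in Appendix D. Consider a random walk that moves between typical transversals of a common table. Each step changes $F$ by about the non-private error. The spectral gap forces $F$ to forget its starting value within $O(1+\ln\Delta)$ steps, so its values must be concentrated.

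These lemmas give a guarantee that makes no assumption about how the data were generated.

**Theorem 1.** Under (6), for every $F:\mathcal U\to E$ there is an $(\epsilon,\delta)$-DP mechanism from $\Omega$ to $F(\mathcal U)$ whose output on every table is valid with probability at least $0.95$.

The proof is in Appendix E.

### 5.1 Upper Bound

Now let every user hold $m$ samples. We choose the columns so that a transversal contains enough samples to run $f$ a constant number of times.

**Theorem 2.** Suppose that

$$n\ge\frac{Ck}{\epsilon\sqrt{m\wedge k}}\sqrt{\ln\frac{k|\mathcal X|}{\delta}\,\ln\frac1\delta}. \tag{7}$$

There is a user-level $(\epsilon,\delta)$-DP estimator $\hat\theta$, with values in the range of $f$, such that for every $(P,\theta,\alpha)$ satisfying Assumption 1,

$$\mathrm P\big(\|\hat\theta-\theta\|\le100(1+\ln\Delta)\,\alpha\big)\ge0.9. \tag{8}$$

The proof is in Appendix F.

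**Remark 1.** The factor $\sqrt m$ has a simple explanation. A transversal needs $m$ times fewer users. Each entry has $m$ times as many bits, so by (6) each column needs only $\sqrt m$ times more users.

**Remark 2.** The bound (7) stops improving at $m=k$, where one user can solve the problem alone. For larger $m$, the case $m=1$ can be combined with the reduction in [13, Theorem 10], at the price of additional logarithmic factors and a worse dependence on $\epsilon$.

### 5.2 Lower Bound

Mean estimation in Euclidean space already attains the overhead in (7). Fix an allowed error inflation $\Gamma\ge1$, and integers $k\ge3\cdot10^4\Gamma^2$ and $b\ge\ln k$. Set

$$J=\left\lfloor\frac{k}{3\cdot10^4\Gamma^2}\right\rfloor,\qquad\mathcal X=[J]\times\{-1,1\}^b .$$

Let $\mathcal P$ consist of all distributions of pairs $(j,Z)\in\mathcal X$ under which $j$ is uniform. The parameter $\theta(P)\in[-1,1]^{J\times b}$ has rows $\theta_j=\mathbb E[Z\mid j]$. We use the Euclidean norm given by $\|v\|^2=\sum_{j,l}v_{jl}^2/(Jb)$.

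Let $f$ be the average of $J\,e_j\otimes Z$ over $k$ samples. It is unbiased, with mean squared error at most $J/k$. Hence Assumption 1 holds on $\mathcal P$ with $\alpha=\sqrt{3J/k}$. Call an estimator *$\Gamma$-accurate* if, for every $P\in\mathcal P$, its error is at most $\Gamma\alpha$ with probability at least $0.9$.

**Theorem 3.** Suppose that $b\ge C\ln(1/\delta)$ and $\delta\le(\epsilon/b)^6$. Every $\Gamma$-accurate item-level $(\epsilon,\delta)$-DP estimator needs

$$n\gtrsim\frac{k}{\Gamma^2\epsilon}\sqrt{b\ln\frac1\delta}.$$

The proof is in Appendix H. In this regime $\ln(k|\mathcal X|/\delta)\lesssim b$. Thus Theorem 2 with $m=1$ is optimal up to a constant, and allowing a larger constant in (8) would not change the rate.

## 6 Analysis: Imbalanced Users

We now allow arbitrary private sizes $m_i$. Theorem 1 permits different alphabets and heights for different columns, so users of similar size can be placed together. A column whose entries have $s$ samples supplies $s$ samples to a transversal, and its height is proportional to $\sqrt s$. Each of its users therefore contributes in proportion to $\sqrt s$.

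Let $k_1=243k$, and define

$$\kappa(\epsilon,\delta)=\left\lceil\frac{C_0}{\epsilon}\sqrt{\ln\frac{k_1|\mathcal X|}{\delta}\,\ln\frac1\delta}\right\rceil .$$

Put $\epsilon'=\epsilon/4$, $\delta'=\delta/5$, $\kappa=\kappa(\epsilon',\delta')$ and $R=\lceil\ln(1/\delta')/\epsilon'\rceil\le\kappa$. For $a=0,\ldots,\lfloor\log_4k\rfloor$, class $a$ consists of the users with $4^a\le m_i\wedge k<4^{a+1}$. Let $n_a$ be its size. The estimator has four steps.

1. Release $\tilde n_a=n_a-W_a$. The $W_a$ are independent on $\{0,\ldots,2R\}$, with $\mathrm P(W_a=w)\propto e^{-\epsilon'|w-R|}$.
2. Give class $a$ a total of $K_a=\max\{0,\lfloor\tilde n_a/(2^a\kappa)\rfloor\}$ columns, each of height $2^a\kappa$ and alphabet $\mathcal X^{4^a}$. If $\sum_aK_a4^a<k_1$, return a fixed value of $f$. If there are more than $k_1$ columns, keep the first $k_1$.
3. For each class, take as many of its lowest-indexed users as there are positions, padding with a fixed dummy entry if necessary. Keep the first $4^a$ samples of each user, and place the entries in uniformly random order.
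4. Apply Theorem 1 with parameters $(\epsilon',\delta')$. Here $F$ is the median of 243 runs of $f$, as defined in Appendix F.

**Theorem 4.** This estimator is user-level $(\epsilon,\delta)$-DP with private sizes. It satisfies (8) for every $(P,\theta,\alpha)$ obeying Assumption 1 and every size profile with

$$\sum_{i=1}^n\sqrt{m_i\wedge k}\ \ge\ \frac{Ck}{\epsilon}\sqrt{\ln\frac{k|\mathcal X|}{\delta}\,\ln\frac1\delta}. \tag{9}$$

The proof is in Appendix G. The next result shows that the sum of square roots is necessary, even with public sizes.

**Theorem 5.** Consider the problem of Section 5.2 with any public sizes $m_1,\ldots,m_n$. Let $N=\sum_im_i$, and suppose that $\delta\le1/(80N)$. A $\Gamma$-accurate user-level $(\epsilon,\delta)$-DP estimator can exist only if

$$\sum_{i=1}^n\sqrt{m_i}\ \gtrsim\ \frac{k\sqrt b}{\Gamma^2\epsilon}.$$

The proof is in Appendix H. When all $m_i\le k$ and $\ln(1/\delta)\lesssim b$, this matches (9) up to a factor $O(\sqrt{\ln(1/\delta)})$ for constant $\Gamma$.

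## 7 Examples

**Short samples and large parameters.** A comparison between two of $d$ objects has $O(\ln d)$ bits. So does a randomly observed entry of a $d\times d$ matrix over a fixed alphabet. Every estimator based on such i.i.d. observations can be made item-level private with overhead $O(\epsilon^{-1}\sqrt{\ln(kd/\delta)\ln(1/\delta)})$. Euclidean and Frobenius errors grow by a constant factor. Operator norm and entrywise errors grow by $O(\ln d)$. Since (8) holds for each distribution, any adaptivity of $f$ to unknown rank or sparsity is retained.

**Distribution learning.** Map a probability mass function $q$ to the indicator of $\{(x,s):0<s<q(x)\}$ in $L^2(\mathcal X\times(0,1))$. The squared distance between two images equals the $\ell_1$ distance between the mass functions. Hence every distribution learner can be made private under (7) or (9), with a constant factor loss in total variation error. A proper learner remains proper.

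**Continuous data.** Suppose that $P$ has an $H$-Lipschitz density on $[0,1]^b$, with $H\ge1$. Let $E$ be finite-dimensional, and suppose that $f$ has error at most $\alpha$ with probability $0.9$. Partition the cube into cells of side $1/\lceil100kH\sqrt b\rceil$. Replacing each sample by a uniform point of its cell changes the law of $k$ samples by at most $0.01$ in total variation.

For a tuple $u$ of cells, let $f'(u)$ be the center of a smallest closed ball that contains the output of $f$ on these uniform points with probability at least $2/3$. By Markov's inequality, with probability at least $2/3$ over $u$, the ball of radius $\alpha$ around $\theta$ has this much mass too. The two balls then intersect, so $\|f'(u)-\theta\|\le2\alpha$. Our theorems apply to $f'$ with $\ln|\mathcal X|\lesssim b\ln(2kHb)$. Up to logarithms, the overhead is the square root of the dimension of the data, whatever the dimension of the parameter.

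**Dependent samples.** If users are i.i.d. but the samples within a user are dependent, apply Theorem 2 with $m=1$ and let $\mathcal X$ be the set of possible user records. Then $k$ is the number of users needed without privacy.

## 8 Conclusion

We have determined the worst-case sample cost of making a Euclidean estimator approximately differentially private. It is governed by the square root of the length of one sample, and mean estimation already attains it. The upper bound extends to every norm with a logarithmic loss in error, and to imbalanced users with private sizes.

**Limitations.** (1) The mechanism of Theorem 1 is the solution of a linear program of exponential size. (2) Optimality is in the worst case over problems. For a specific task, such as mean estimation at high accuracy, specialized methods [3, 4, 5] need fewer users. (3) We do not know whether the factor $\ln\Delta$ is necessary, or whether the result extends to arbitrary metric spaces. (4) With several samples per user, a gap of $\sqrt{\ln(1/\delta)}$ remains between our bounds.

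## Appendix A. Proof of Lemma 1

The joint probability of a table $\omega$ and signs $y_1,\ldots,y_t$ is

$$\pi_0(\omega)\prod_{s<t}\frac{1+y_{s+1}g_s(\omega)}2=2^{-t}\pi_t(\omega). \tag{10}$$

This proves the claims about the signs and the posterior. Next,

$$p_{t+1}(u)=\sum_\omega\pi_t(\omega)\big(1+Y_{t+1}g_t(\omega)\big)Q_\omega(u)=p_t(u)\big(1+Y_{t+1}(\mathsf K_{\pi_t}\phi_t)(u)\big).$$

The eigenvalue equation gives (4).

By (2), every $p_t(u)$ is at least $p_{\min}=\prod_j(\eta/|\mathcal X_j|)>0$. By (4), $(p_t)$ is a martingale in $\mathbb R^{\mathcal U}$. In a round with $\lambda_t^*>\lambda_0$, some coordinate moves by at least $p_{\min}\lambda_0/2$. Once $\lambda_t^*\le\lambda_0$, the posterior never changes again. Orthogonality of martingale increments therefore gives

$$2\ge\mathbb E\sum_u\big(p_T(u)-p_0(u)\big)^2\ge T\left(\frac{p_{\min}\lambda_0}2\right)^2\mathrm P\big(\lambda(\pi_T)>\lambda_0\big).$$

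Taking $T$ large completes the proof. ∎

## Appendix B. Proof of Lemma 2

For the analysis, draw $V\sim Q_{\omega,-j}$, conditionally independent of the signs given $\omega$. By (10), the probability of signs $y_1,\ldots,y_t$ together with $V=v$ is $2^{-t}p_t(v)$, where $p_t(v)$ denotes the marginal. Define

$$a_t=\lambda_t^*\phi_t(x,V),\qquad b_t=\lambda_t^*\bar\phi_t(V),\qquad M_t=p_t(x\mid V).$$

Summing (4) over coordinate $j$ gives $p_{t+1}(V)=p_t(V)(1+Y_{t+1}b_t)$. Thus, with $\mathcal F_t=\sigma(V,Y_1,\ldots,Y_t)$,

$$\mathrm P(Y_{t+1}=y\mid\mathcal F_t)=\frac{1+yb_t}2,\qquad\frac{M_{t+1}}{M_t}=\frac{1+Y_{t+1}a_t}{1+Y_{t+1}b_t}.$$

It follows that

$$\mathbb E\left[\sqrt{\frac{M_{t+1}}{M_t}}\ \middle|\ \mathcal F_t\right]=\frac12\sum_{y=\pm1}\sqrt{(1+ya_t)(1+yb_t)}\le\sqrt{1-\frac{(a_t-b_t)^2}4}\le e^{-(a_t-b_t)^2/8}.$$

The first inequality is the standard bound $\sum_y\sqrt{\mu(y)\nu(y)}\le\sqrt{1-\mathrm{TV}(\mu,\nu)^2}$. Hence

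$$\sqrt{M_t}\,\exp\left(\frac18\sum_{s<t}(a_s-b_s)^2\right)$$

is a supermartingale whose initial value is at most one.

Every table satisfies $Q_\omega(x,v)\ge(\eta/|\mathcal X_j|)Q_{\omega,-j}(v)$. Averaging over $\pi_T$ shows that $M_T\ge\eta/|\mathcal X_j|$. Also, in each round either $\lambda_t^*>\lambda_0$ or $\phi_t=0$. Therefore

$$\mathbb E\exp\left(\frac{\lambda_0^2}8\sum_{t<T}\big(\phi_t(x,V)-\bar\phi_t(V)\big)^2\right)\le\sqrt{\frac{|\mathcal X_j|}\eta}.$$

Given $\omega$ and all the signs, the functions $\phi_t$ and $\bar\phi_t$ are fixed, and $V$ still has law $Q_{\omega,-j}$. The map $w\mapsto\exp(\lambda_0^2\sum_tw_t^2/8)$ is convex. Conditional Jensen's inequality proves the lemma. ∎

## Appendix C. Proof of Lemma 3

Let

$$z_j=\ln\frac{4K|\mathcal X_j|^{3/2}}{\delta\sqrt\eta}\le11\ln\frac{K|\mathcal X_j|}\delta .$$

Let $\mathcal E$ be the event that $\sum_td_t(\omega,j,x)^2>8z_j/\lambda_0^2$ for some $j$ and $x$. By Lemma 2 and Markov's inequality, each pair $(j,x)$ contributes probability at most $\delta/(4K|\mathcal X_j|)$. Thus $\mathrm P(\mathcal E)\le\delta/4$.

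Now fix adjacent tables $\omega,\omega'$ that differ in column $j$, and run the procedure on $\omega$. Put $e_t=g_t(\omega)-g_t(\omega')$. Outside $\mathcal E$, equations (5) and (6) give

$$\sum_te_t^2\le\frac{32z_j}{\lambda_0^2L_j^2}\le v:=\frac{\epsilon^2}{16\ln(4/\delta)}, \tag{11}$$

provided that $C_0$ is large enough.

The log-likelihood ratio of the transcript under the two tables is $\sum_t\ell_t$, where

$$\ell_t=\ln\frac{1+Y_{t+1}g_t(\omega)}{1+Y_{t+1}g_t(\omega')}.$$

Since $|g_t|\le1/2$, we have $|\ell_t|\le2|e_t|$. The conditional mean of $\ell_t$ is a Kullback–Leibler divergence. It is at most the corresponding $\chi^2$ divergence, which equals $e_t^2/(1-g_t(\omega')^2)\le2e_t^2$. By Hoeffding's lemma, for every $s>0$,

$$\mathbb E_\omega\exp\left(s\sum_t\ell_t-2s(s+1)\sum_te_t^2\right)\le1 .$$

Take $s=2\ln(4/\delta)/\epsilon\ge1$. Then

$$\mathrm P_\omega\left(\sum_t\ell_t>\epsilon,\ \sum_te_t^2\le v\right)\le e^{-s\epsilon+4s^2v}=\frac\delta4 .$$

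Transcripts with $\sum_t\ell_t\le\epsilon$ satisfy the multiplicative bound in (1), and the output is a function of the transcript. Together with (11), this gives $\delta_\omega\le\delta/4+\mathrm P_\omega(\mathcal E)$. Here we used that $\mathcal E$ does not depend on $\omega'$. Averaging over $\pi_0$ proves the lemma. ∎

## Appendix D. Proof of Lemma 4

**Step 1: choosing a scale.** For each table $\omega$, choose $B_\omega\subseteq\mathcal U$ with $Q_\omega(B_\omega)\ge1-\lambda_0$ so that the diameter $r_\omega$ of $F(B_\omega)$ is as small as possible. Let $a$ be the smallest number with $\pi(r_\omega\le a)\ge1/64$. Define $G=\{\omega:r_\omega\le a\}$ and $w=\pi(G)$. Then

$$w\ge\frac1{64},\qquad\pi(r_\omega<a)<\frac1{64}. \tag{12}$$

**Step 2: removing atypical transversals.** Define two operators from $L^2(p)$ to $L^2(\pi)$:

$$(\mathsf Rh)(\omega)=\mathbf 1_G(\omega)\,\mathbb E_{Q_\omega}[h\mathbf 1_{B_\omega}],\qquad(\mathsf R_0h)(\omega)=\mathbf 1_G(\omega)\,\mathbb E_p[h].$$

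By (3), the function $\omega\mapsto\mathbb E_{Q_\omega}h-\mathbb E_ph$ has norm at most $\sqrt{\lambda_0}\|h\|_{L^2(p)}$. By Cauchy–Schwarz, $(\mathbb E_{Q_\omega}[h\mathbf 1_{B_\omega^c}])^2\le\lambda_0\mathbb E_{Q_\omega}[h^2]$. Consequently,

$$\|\mathsf R-\mathsf R_0\|_{\mathrm{op}}\le\xi:=2\sqrt{\lambda_0}=\frac1{64}\le\frac{\sqrt w}8 .$$

The operator $\mathsf R_0$ has rank one and norm $\sqrt w$. Thus the two largest singular values of $\mathsf R$ satisfy $\sigma_1\ge\sqrt w-\xi\ge7\xi$ and $\sigma_2\le\xi$.

The matrix of $\mathsf R^*\mathsf R$ has nonnegative entries. By Perron–Frobenius, it has a nonnegative unit eigenfunction $\chi$ with eigenvalue $\sigma_1^2$. Since $\sqrt w\,\mathbb E_p[\chi]=\|\mathsf R_0\chi\|_{L^2(\pi)}\ge\sigma_1-\xi\ge\sqrt w-2\xi$, we obtain

$$\mathbb E_p[\chi]\ge3/4. \tag{13}$$

**Step 3: a random walk with short steps.** On $\{\chi>0\}$, define

$$p'=\chi^2p,\qquad\mathsf Mh=\frac{\mathsf R^*\mathsf R(\chi h)}{\sigma_1^2\chi}.$$

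Then $\mathsf M$ is a Markov operator that is reversible with respect to $p'$. A transition from $u$ to $u'$ is possible only if both lie in $B_\omega$ for some $\omega\in G$. Hence each step changes $F$ by at most $a$.

The map $h\mapsto\chi h$ is an isometry from $L^2(p')$ into $L^2(p)$, and it sends mean-zero functions to functions orthogonal to $\chi$. Therefore $\mathsf M$ has norm at most $(\sigma_2/\sigma_1)^2\le1/49$ on mean-zero functions.

Let $c=\mathbb E_{p'}[F]$ and $\tilde F=F-c$. For an $E$-valued function $H$, write $\|H\|_{p'}=(\mathbb E_{p'}\|H\|^2)^{1/2}$. Set $t=\lceil\log_{49}(2\Delta)\rceil\le1+\ln\Delta$. Apply the contraction coordinatewise, in an orthonormal basis for $|\cdot|$ on the span of $F(\mathcal U)$. Definition 2 gives

$$\|\mathsf M^t\tilde F\|_{p'}\le\Delta\,49^{-t}\|\tilde F\|_{p'}\le\tfrac12\|\tilde F\|_{p'} .$$

The bound on each step gives $\|\tilde F-\mathsf M^t\tilde F\|_{p'}\le ta$. By the triangle inequality, $\|\tilde F\|_{p'}\le2ta$. Thus the set

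$$B=\{u\in\mathcal U:\|F(u)-c\|\le8ta\}$$

satisfies $p'(B^c)\le1/16$. This also holds when $a=0$. By (13) and Cauchy–Schwarz,

$$\tfrac34\le\mathbb E_p[\chi\mathbf 1_B]+\mathbb E_p[\chi\mathbf 1_{B^c}]\le\sqrt{p(B)}+\tfrac14 .$$

Hence $p(B)\ge1/4$.

**Step 4: validity.** Choose any $z\in F(B)$. By (3) and Chebyshev's inequality,

$$\pi\big(Q_\omega(B)\le1/8\big)\le64\cdot\frac{\lambda_0}4=2^{-10}.$$

With (12), it follows that $Q_\omega(B)>1/8$ and $r_\omega\ge a$ both hold with $\pi$-probability at least $1-2^{-10}-2^{-6}\ge49/50$.

Fix such a table, and let $(\theta,\alpha)$ be as in Definition 3. The set $\{\|F-\theta\|\le\alpha\}$ has $Q_\omega$-probability at least $1-\lambda_0$. It therefore intersects $B$. Its image under $F$ has diameter at most $2\alpha$, so $a\le r_\omega\le2\alpha$. Finally,

$$\|z-\theta\|\le16ta+\alpha\le33t\alpha .$$

Thus $z$ is valid for $\omega$. ∎

## Appendix E. Proof of Theorem 1

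The mechanisms from the finite set $\Omega$ to the finite set $F(\mathcal U)$ form a compact convex set. Let $\beta_\omega(\mathcal M)$ be the probability that $\mathcal M(\omega)$ is not valid for $\omega$. Define

$$\Psi(\mathcal M,\pi)=\mathbb E_{\omega\sim\pi}\left[\frac{\delta_\omega(\mathcal M)}\delta+20\beta_\omega(\mathcal M)\right].$$

This function is continuous and linear in $\pi$. It is convex in $\mathcal M$, since $\delta_\omega$ is a maximum of linear functions.

Fix $\pi$, and run spectral localization with $\pi_0=\pi$. Lemma 3 gives $\mathbb E_\pi[\delta_\omega]\le\delta/2$. Since $\pi_T$ is the posterior, Lemmas 1 and 4 give $\mathbb E_\pi[\beta_\omega]\le1/200+1/50=1/40$. Hence $\min_{\mathcal M}\Psi(\mathcal M,\pi)\le1$ for every $\pi$.

By the minimax theorem, a single mechanism satisfies $\Psi(\mathcal M,\pi)\le1$ for all $\pi$. Both terms in $\Psi$ are nonnegative. Taking $\pi$ to be a point mass shows that $\delta_\omega\le\delta$ and $\beta_\omega\le1/20$ for every table $\omega$. ∎

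## Appendix F. Proof of Theorem 2

Consider a table with $K\le k_1=243k$ columns and alphabets $\mathcal X_j=\mathcal X^{s_j}$, where $s_j\ge1$ and $\sum_js_j\ge k_1$. Define $F(u)$ as follows. Split the first $k_1$ samples of $u$ into 243 blocks and apply $f$ to each block. For each estimate, find the smallest ball centered at it that contains at least 122 of the estimates. Return an estimate whose radius is smallest.

**Lemma 5.** Suppose that $L_j\ge\kappa(\epsilon,\delta)\sqrt{s_j}$ for all $j$. Then (6) holds. If the samples in the table satisfy Assumption 1, the mechanism of Theorem 1 satisfies (8).

*Proof.* Condition (6) follows from $\ln(K|\mathcal X|^{s_j}/\delta)\le s_j\ln(k_1|\mathcal X|/\delta)$.

Suppose that at least 122 estimates are within $\alpha$ of $\theta$. Then the selected ball has radius at most $2\alpha$ and contains one of them, so $\|F(u)-\theta\|\le3\alpha$. Each fixed choice of one position per column consists of i.i.d. samples. By Hoeffding's inequality, this bound fails for it with probability at most $e^{-243/18}\le\lambda_0/40$.

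By Markov's inequality, with probability at least $0.95$ the fraction of failing transversals is at most $\lambda_0/2$. On this event, $Q_\omega(\|F-\theta\|>3\alpha)\le\lambda_0$. A valid answer then has error at most $99(1+\ln\Delta)\alpha$, and the answer is valid with probability at least $0.95$. ∎

To prove Theorem 2, take $s_j=s=m\wedge k$, $K=\lceil k_1/s\rceil$ and $L_j=\lceil\kappa(\epsilon,\delta)\sqrt s\rceil$. The table has at most $4k_1\kappa(\epsilon,\delta)/\sqrt s$ entries, which is at most $n$ by (7). Fill it with the first $s$ samples of distinct users. Each user affects at most one entry, so Theorem 1 gives privacy. Lemma 5 gives accuracy. ∎

## Appendix G. Proof of Theorem 4

**Privacy.** Replacing one user changes at most two counts $n_a$, each by one. The probabilities of consecutive values of $W_a$ differ by a factor of at most $e^{\epsilon'}$, and each endpoint has probability at most $e^{-\epsilon'R}\le\delta'$. Thus Step 1 is $(2\epsilon',2\delta')$-DP.

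Fix any released counts. They determine the shape of the table, and the padding makes Steps 2–4 well defined on every dataset. Replacing a user changes the selected multiset in at most two classes, by at most one element in each. The random orders can be coupled so that the two tables differ in at most two entries. By Theorem 1 and group privacy, Steps 2–4 are $(2\epsilon',(1+e^{\epsilon'})\delta')$-DP. Composition gives $(4\epsilon',5\delta')=(\epsilon,\delta)$.

**Accuracy.** Since $n_a-2\kappa\le\tilde n_a\le n_a$, no dummy entry is used in an actual run. Also,

$$\sum_aK_a4^a\ge\sum_a\left(\frac{n_a2^a}\kappa-2\cdot2^a-4^a\right)\ge\frac1{2\kappa}\sum_i\sqrt{m_i\wedge k}-4k .$$

By (9), this is at least $k_1$. Keeping only $k_1$ columns preserves this bound, because each column supplies at least one sample.

For fixed sizes, the selection and ordering of users are independent of the sample values. Conditional on these choices, the table consists of i.i.d. samples. A column with $s_j=4^a$ has height $\kappa\sqrt{s_j}$. Lemma 5, with parameters $(\epsilon',\delta')$, gives (8). ∎

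## Appendix H. Proofs of Theorems 3 and 5

Clipping each coordinate does not increase the error, so assume that $\hat\theta\in[-1,1]^{J\times b}$. Our choice of $J$ gives $\Gamma\alpha\le0.01$ and $J\gtrsim k/\Gamma^2$. Below, $\langle\cdot,\cdot\rangle$ is the standard inner product on $\mathbb R^b$. We use a form of the fingerprinting lemma [18, 25].

**Lemma 6.** Let $\mu$ be uniform on $[-1,1]^{J\times b}$. Consider finitely many pairs $(j,Z)$ whose labels $j$ are independent of $\mu$. Given $\mu$ and the labels, let all coordinates of all $Z$ be independent signs with $\mathbb E[Z]=\mu_j$. If a randomized function $\hat\theta$ of these pairs satisfies $\mathrm P(\|\hat\theta-\mu\|\le0.02)\ge0.88$, then

$$\mathbb E\sum_{(j,Z)}\langle\hat\theta_j,Z-\mu_j\rangle\ge\frac{Jb}{10}.$$

*Proof.* Condition on the labels, and let $h_{jl}(\mu)=\mathbb E[\hat\theta_{jl}\mid\mu]$. Differentiating the likelihood gives

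$$\mathbb E\left[\hat\theta_{jl}\sum_{Z\text{ with label }j}(Z_l-\mu_{jl})\ \middle|\ \mu\right]=(1-\mu_{jl}^2)\frac{\partial h_{jl}}{\partial\mu_{jl}}.$$

Integration by parts shows that the expectation in the lemma equals $2\,\mathbb E\sum_{j,l}\mu_{jl}\hat\theta_{jl}$. The quantity $(Jb)^{-1}\sum_{j,l}\mu_{jl}\hat\theta_{jl}$ is at least $\|\mu\|^2-0.02$ on the success event, and is always at least $\|\mu\|^2-2$. Its expectation is therefore at least $1/3-0.02-0.24>1/20$. ∎

**Proof of Theorem 5.** Draw $\mu$, and generate all $N$ samples as in Lemma 6 with uniform labels. Let

$$S_i=\sum_{(j,Z)\in D_i}\langle\hat\theta_j,Z-\mu_j\rangle .$$

Define $S_i'$ by the same formula, but compute $\hat\theta$ after replacing $D_i$ by an independent copy given $\mu$. Then $\mathbb E S_i'=0$ and $\mathbb E(S_i')^2\le m_ib$. Both scores have absolute value at most $2m_ib$. Applying (1) to the tails of their positive and negative parts gives

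$$\mathbb ES_i\le\frac{e^\epsilon-e^{-\epsilon}}2\,\mathbb E|S_i'|+4\delta m_ib\le2\epsilon\sqrt{m_ib}+4\delta m_ib .$$

Sum over users, and use Lemma 6 and $4\delta Nb\le Jb/20$. This yields $\sum_i\sqrt{m_i}\ge J\sqrt b/(40\epsilon)$. ∎

**Proof of Theorem 3.** We combine the group privacy argument of [19] with resampling, as in [26]. Put

$$\ell=\ln\frac1\delta,\qquad r=\left\lfloor\sqrt{\frac b{800\ell}}\right\rfloor,\qquad q=\left\lceil\frac\ell{4\epsilon}\right\rceil .$$

For large enough $C$, we have $r\ge5\cdot10^5$. Draw $\mu$, and generate $r$ pairs with each label as in Lemma 6. Call these $Jr$ pairs *atoms*, and let $P\in\mathcal P$ be their empirical distribution. Run the estimator on $n$ samples from $P$.

Since $\mathbb E\|\theta(P)-\mu\|^2\le1/r$, we have $\|\theta(P)-\mu\|\le0.01$ with probability at least $0.98$. Lemma 6 therefore applies to $\hat\theta$ as a function of the atoms. For some fixed atom $(j,Z)$, the score $S=\langle\hat\theta_j,Z-\mu_j\rangle$ has expectation at least $b/(10r)$. As $S\le2b$,

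$$\mathrm P\left(S\ge\frac b{20r}\right)\ge\frac1{40r}\ge\frac1{40\sqrt b}. \tag{14}$$

Replace all sampled copies of this atom by one fresh atom with the same label. Let $S'$ be the score of the original atom against the new output. Hoeffding's inequality gives

$$\mathrm P\left(S'\ge\frac b{20r}\right)\le e^{-b/(800r^2)}\le\delta .$$

Suppose that $n\le Jrq/6$. The number of sampled copies is binomial with mean at most $q/6$. By the Chernoff bound, it exceeds $q$ with probability at most $2^{-q}\le\delta^{1/6}$. Group privacy then gives

$$\mathrm P\left(S\ge\frac b{20r}\right)\le e^{q\epsilon}(q+1)\delta+\delta^{1/6}.$$

We have $e^{q\epsilon}\le e\,\delta^{-1/4}$ and $q+1\le b/\epsilon\le\delta^{-1/6}$. The right-hand side is thus at most $4\delta^{1/6}\le4/b$. This contradicts (14), because $b>160^2$. Hence

$$n>\frac{Jrq}6\gtrsim\frac k{\Gamma^2\epsilon}\sqrt{b\ln\frac1\delta}.$$

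∎
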